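# Minimax Synthetic Blips: The Cost of Carryover in Dynamic Treatment Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately a unit's mean outcome under a treatment schedule can be estimated in the time-varying factor model of Agarwal, Han, Saha, Syrgkanis and Yoon. Suppose there are $k$ factors, $q$ lags, $p$ covariates and $\alpha$ units per donor set. Their error bound contains the terms $k^{q+7/4}p^{-1/4}$ and $k^{q+3}\alpha^{-1/2}$. Under their assumptions, we give an estimator with error of order $\sqrt{k/p}+\Lambda^{q-1}\sqrt{k/\alpha}$, for an explicit $\Lambda$. The bound is non-asymptotic and allows $q$ to grow. For a binary treatment and donor sets with proportional factor second moments, $\Lambda$ is the golden ratio at every rank, and the rate is minimax optimal up to constants. With $A$ treatments and such donor sets, the optimal base is $1+\sqrt m-O(1/\sqrt m)$, where $m=\min\{A,k\}$.

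## 1 Introduction

A firm may receive a loan in one year and insurance in the next, with the second decision depending on how the first turned out. Evaluating a different schedule for that firm is hard because effects carry over, assignment reacts to outcomes, and firms differ in unobserved ways.

Agarwal, Han, Saha, Syrgkanis and Yoon (2026), henceforth AHSSY, address this problem with *synthetic blips*. They learn the effect of an action at a given date from donors who first leave control with that action on that date. The effects of those donors' later actions are removed by backward induction. Their main estimation result, Theorem V.2, bounds the error of their estimator `SBE-PCR`, for a constant number of lags $q$, by

$$
O_p\left(\sqrt{\log(p\pi)}\left(\frac{k^{q+7/4}}{p^{1/4}}+k^{q+3}\max\left\{\frac{\sqrt\pi}{p^{3/2}},\frac1{\sqrt{\alpha-1}},\frac1{\sqrt p}\right\}\right)\right). \tag{1.1}
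$$

Here $\alpha$ and $\pi$ are the smallest and largest donor-set sizes. Each lag multiplies every term by the rank $k$.

We ask how much of this growth is necessary. Our estimator, `SBE-IV`, has error of order

$$
\sqrt{k/p}+\Lambda^{q-1}\sqrt{k/\alpha},\qquad 
\Lambda=\Lambda(\kappa):=\begin{cases}\varphi+\kappa-1,&A=1,\\ 1+\kappa\sqrt{\min\{A,k\}},&A\ge2.\end{cases} \tag{1.2}
$$

Here $A$ counts the non-control actions, $\varphi=(1+\sqrt5)/2$, and $\kappa\ge1$ measures the imbalance between donor sets, which AHSSY assume to be bounded. The covariate term is parametric and does not compound. For fixed $A$ and $q$, the whole bound is of order $\sqrt{k/p}+\sqrt{k/\alpha}$.

We also prove that the donor term must grow exponentially in $q$, for every estimator. When $\kappa=1$, our lower bounds match (1.2) up to constants for binary treatments, for rank one, and for a family of problems with many actions. In all other cases they determine the base within a factor of four.

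Section 2 states the model and shows that `SBE-PCR` cannot attain (1.2). Section 3 gives the moment equations we use, Section 4 the algorithm and its guarantee, and Section 5 the lower bounds. Section 6 concludes. Proofs are in the Appendix.

### 1.1 Related Work

**Panel data methods.** Synthetic blips extend synthetic controls (Abadie et al., 2010) and synthetic interventions (Agarwal et al., 2020), using the backward recursion of Robins (2004). The model, donor sets and recursion in this paper are those of AHSSY.

Parametric entrywise rates are known for imputing untreated outcomes under block or staggered adoption (Bai and Ng, 2021; Yan and Wainwright, 2024). Shen (2026) bounds principal component regression coefficients without a fourth-root term. Zhang (2026) studies average effects under dynamic selection into an irreversible treatment. These results do not cover the propagation of error through the blip recursion. To our knowledge, (1.1) is the best earlier guarantee for our problem, and no lower bound was available.

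| Result | Covariate term | Donor term |
|---|---|---|
| AHSSY, Theorem V.2 | at least $k^{q+7/4}/p^{1/4}$ | $k^{q+3}/\sqrt\alpha$ |
| This work, $A=1$ (optimal) | $\sqrt{k/p}$ | $\varphi^{q}\sqrt{k/\alpha}$ |
| This work, $A\ge2$ | $\sqrt{k/p}$ | $(1+\sqrt{\min\{A,k\}})^{q-1}\sqrt{k/\alpha}$ |

*Table 1: Error bounds for $\kappa=1$. The first row omits a logarithm and treats $q$ as constant. The constants in the other rows do not depend on $q$.*

**Proxies for latent factors.** Instrumenting one noisy measurement of a factor with another goes back at least to Madansky (1964). Imbens et al. (2021) develop this idea for causal panels. Fan and Liao (2022) observe that a projection gives usable proxies even if it does not estimate the loading space consistently. Our estimator combines these two ideas. Its analysis uses forward balancing weights, related to those of Viviano and Bradic (2021) for observed confounders.

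**Error amplification.** Wang et al. (2021) prove geometric error amplification in offline reinforcement learning. Our many-action lower bounds adapt their device of combining several orthogonal errors into one larger error. Fibonacci numbers are known to govern the inverses of triangular $0$–$1$ matrices (Farber and Berman, 2013; Altınışık et al., 2015), and our binary lower bound uses that extremal pattern. The corresponding upper bound involves noncommuting matrix blocks and needs a different argument (Lemma 2).

### 1.2 Setting and Notation

**Notation.** The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $e_i$ is a coordinate vector. A random vector $\eta$ is *$s$-sub-Gaussian* if $\mathbb E e^{y^\top\eta}\le e^{s^2\|y\|^2/2}$ for all $y$. In particular, it is centered. We write $m=\min\{A,k\}$.

**Setup.** Each of $N$ units takes an action in $\{0,\dots,A\}$ in each of $T$ periods, where $0$ is control. The mean terminal outcome depends on the last $q+1$ actions, with $q\ge1$. Taking $q=T-1$ imposes no restriction. We label these periods $0,\dots,q$. Unit $j$ has actions $\bar D_j=(D_{j,0},\dots,D_{j,q})$, terminal outcome $Y_j$, and covariates $X_j\in\mathbb R^p$.

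**Donor sets.** Let
$$\mathcal C=\{(t,a):0\le t\le q,\ 1\le a\le A\}\cup\{(q,0)\}.$$
For $c=(t,a)\in\mathcal C$, the donors in $\mathcal I_c$ are in control before their *entry period* $t$, and take action $a$ at $t$. Their later actions are unrestricted. The sets are disjoint, and we delete the target unit from any set containing it. Put $n_c=|\mathcal I_c|$, and suppose $n_c\ge\alpha$ for all $c$.

**Goal.** As in AHSSY, we condition throughout on the latent factors and on the donors' histories through entry. Let $\mu_j(\bar d)$ be the mean terminal potential outcome of unit $j$ under $\bar d=(d_0,\dots,d_q)$, given the latent factors. We estimate $\mu_n(\bar d)$ for a target unit $n$.

## 2 Latent Factor Model

Write $X_j=x_j+E_j$, where $x_j=\mathbb EX_j$. Write $Y_j=\mu_j(\bar D_j)+\varepsilon_j$.

**Assumption 1 (Additive factor model).** The $x_j$ span a $k$-dimensional space $\mathcal X$. There are vectors $\xi_{t,a}$, with $\xi_{t,0}=0$ for $t<q$, such that for all $j$ and $\bar d$,
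$$\mu_j(\bar d)=\sum_{t=0}^q x_j^\top\xi_{t,d_t},\qquad |\mu_j(\bar d)|\le1,\qquad \|x_j\|_\infty\le1 .$$

For $t<q$, the quantity $x_j^\top\xi_{t,a}$ is a blip effect. The baseline outcome is absorbed into the period-$q$ term.

**Assumption 2 (Noise).** The pairs $(\varepsilon_j,\bar D_j)$ are independent across donors, and each donor's $\varepsilon_j$ is $\sigma$-sub-Gaussian. The entries of $E_1,\dots,E_N$ are independent and $\sigma$-sub-Gaussian, and are jointly independent of these pairs.

A donor's actions after entry may depend on its outcome noise in any way.

**Assumption 3 (Balanced donor sets).** Let $\Sigma_c=n_c^{-1}\sum_{j\in\mathcal I_c}x_jx_j^\top$. There are $B,\kappa\ge1$, scalars $s_c>0$ and a matrix $\Sigma\succeq0$ such that:

1. $\Sigma$ and all $\Sigma_c$ have range $\mathcal X$, with nonzero eigenvalues in $[p/(Bk),\,Bp/k]$;
2. $s_c\Sigma\preceq\Sigma_c\preceq\kappa^2s_c\Sigma$ for all $c$.

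Thus $\kappa=1$ means that the donor sets have proportional second moments. When $k=1$, one can always take $\kappa=1$.

**Proposition 1.** *Suppose the hypotheses of AHSSY's Theorem V.2 hold, including the cross-unit independence condition adopted in its proof (their Supplemental Appendix D.4). Then Assumptions 1–3 hold with the same $k$, with $\sigma$ multiplied by a constant, and with constants $B$ and $\kappa$. One may take $\kappa$ to be their bound on the condition number.*

### 2.1 Limitations of the Existing Estimator

Principal component regression has an attenuation bias, and the recursion can amplify it. Let $f_1=f_2=1,\ f_3=2,\dots$ be the Fibonacci numbers.

**Proposition 2.** *Fix $p$, $q$ and $\sigma>0$. There are a schedule and models satisfying Assumptions 1–3, with $A=k=B=\kappa=1$, for which the absolute error of `SBE-PCR` converges almost surely to*
$$f_{q+1}\,\frac{\sigma^2}{p+\sigma^2}\qquad\text{as }\alpha\to\infty .$$

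With unlimited donors, `SBE-PCR` can therefore still need exponentially many covariates. No sharper analysis of it can give Theorem 1 below.

## 3 Identification: Two Proxies for the Latent Factor

Write $\Sigma=RR^\top$ with $R\in\mathbb R^{p\times k}$. Define $v_j$ by $x_j=Rv_j$, and put
$$\theta_{t,a}=R^\top\xi_{t,a},\qquad\theta(\bar d)=\sum_t\theta_{t,d_t}.$$
Then $\mu_j(\bar d)=v_j^\top\theta(\bar d)$.

Suppose $Z_j=v_j+\zeta_j$ and $W_j=v_j+\eta_j$ are unbiased linear measurements made from disjoint groups of covariates. By Assumption 2, every donor satisfies
$$
\mathbb E\big[Z_j\{Y_j-W_j^\top\theta(\bar D_j)\}\big]
=\mathbb E\big[Z_j\{\varepsilon_j-\eta_j^\top\theta(\bar D_j)\}\big]=0. \tag{3.1}
$$
The equations for $\mathcal I_{(t,a)}$ involve only $\theta_{t,a}$ and coefficients of later periods. They can therefore be solved backward, and they hold exactly at every $p$.

The resulting predictions do not change if all $Z_j$, or all $W_j$, are multiplied by an invertible matrix. A rough estimate of $\mathcal X$ is thus enough to construct the proxies.

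## 4 Estimation: The `SBE-IV` Algorithm

### 4.1 The Algorithm

Like `SBE-PCR`, the algorithm takes $k$ as an input.

**Step 1: Split.** Use independent fair coins to divide the covariates into groups $K_1$ and $K_2$. Use further fair coins to select a pilot subset $J$ of $\mathcal I_{(q,0)}$. Remove $J$ from that donor set.

**Step 2: Form proxies.** For $h=1,2$, let $\widehat U_h$ contain the top $k$ left singular vectors of the matrix with columns $X_{j,K_h}$, $j\in J$. For the remaining donors and the target, set
$$Z_j=\widehat U_1^\top X_{j,K_1},\qquad W_j=\widehat U_2^\top X_{j,K_2}.$$

**Step 3: Solve backward.** Set $\hat\theta_{t,0}=0$ for $t<q$. For $t=q,\dots,0$ and $c=(t,a)\in\mathcal C$, compute
$$
\hat\theta_{t,a}=\Big(\sum_{j\in\mathcal I_c}Z_jW_j^\top\Big)^{-1}\sum_{j\in\mathcal I_c}Z_j\Big(Y_j-W_j^\top\sum_{\ell>t}\hat\theta_{\ell,D_{j,\ell}}\Big).
$$

**Step 4: Predict.** Return $\hat\mu_n(\bar d)=W_n^\top\sum_t\hat\theta_{t,d_t}$. Return $0$ if a matrix in Step 3 is singular.

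### 4.2 Rate of Convergence

**Theorem 1.** *Let Assumptions 1–3 hold. There are constants $C_0,C$, depending only on $B$, with the following property. Let $\delta\in(0,1)$ and $L=\log\{2k(A+1)(q+1)/\delta\}$. Suppose*
$$
\min\{p,\alpha\}\ge C_0(1+\sigma^2)(q+1)kL,\qquad p^2\alpha\ge\sigma^2mk^4. \tag{4.1}
$$
*Then, for each schedule $\bar d$, with probability at least $1-\delta$,*
$$
|\hat\mu_n(\bar d)-\mu_n(\bar d)|\le C\sigma\sqrt{\log(2/\delta)}\left(\sqrt{\frac kp}+\Lambda^{q-1}\sqrt{\frac k\alpha}\right), \tag{4.2}
$$
*where $\Lambda$ is given by (1.2).*

For fixed $A$, $q$, $\sigma$ and $\delta$, condition (4.1) eventually holds whenever (1.1) tends to zero. Each term of (4.2) is then of smaller order than its counterpart in (1.1). The restriction $\pi\ll p^3$ also disappears. As in AHSSY, the sets $\mathcal I_{(0,a)}$ with $a\ne d_0$ may be left out of the algorithm and of $\alpha$, since they do not affect the prediction.

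**Remark 1 (Uniform guarantees).** Suppose the assumptions hold for every choice of target. Replace $\delta$ by $\delta/\{N(A+1)^{q+1}\}$ in (4.1) and (4.2). By a union bound, (4.2) then holds for all units and schedules at once, with probability at least $1-\delta$. Choosing each unit's best estimated schedule loses at most twice this bound. This gives, for `SBE-IV`, the uniform guarantee that AHSSY's Remark 4 leaves conditional on further tail bounds.

## 5 Lower Bounds

### 5.1 The Minimax Rate

Fix $(A,q,k,p,\alpha,\sigma,B,\kappa)$. Let $\mathfrak R$ be the infimum of all $r$ for which some estimator satisfies
$$\mathbb P\big(|\hat\mu_n(\bar d)-\mu_n(\bar d)|>r\big)\le 1/10$$
for every schedule and every model obeying Assumptions 1–3. The estimator may use the entire panel.

**Theorem 2.** *Suppose $\min\{p,\alpha\}\ge4k$ and $B\ge40\kappa^2$. For an absolute constant $c_0>0$,*
$$
\mathfrak R\ge c_0\min\left\{1,\ \sigma\sqrt{k/p}+\sigma\lambda^{q-1}\sqrt{k/\alpha}\right\}
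$$
*in each of the following cases:*

- *(a) $\lambda=\varphi$, for all $A$ and $k$;*
- *(b) $\lambda=2$, if $A\ge2$;*
- *(c) $\lambda=1+\sqrt k$, if $A\ge4k$ and $k$ is a power of $4$;*
- *(d) $\lambda=1+\kappa(m-2)/\sqrt{m-1}$, if $m\ge3$;*
- *(e) $\lambda=(\kappa-\kappa^{-1})/2$, if $k\ge2$.*

**Corollary 1.** *Suppose $B\ge40\kappa^2$ and (4.1) holds with $\delta=1/10$. If $\kappa=1$, then, up to constants depending only on $B$,*
$$
\mathfrak R\asymp\min\left\{1,\ \sigma\sqrt{k/p}+\sigma\Lambda^{q-1}\sqrt{k/\alpha}\right\}
$$
*in each of these cases:*

- *$A=1$ and $k$ is arbitrary, with $\Lambda=\varphi$;*
- *$k=1$ and $A\ge2$, with $\Lambda=2$;*
- *$A\ge4k$ and $k$ is a power of $4$, with $\Lambda=1+\sqrt k$.*

*For general $\kappa$ and $k\ge2$, the largest $\lambda$ in Theorem 2 satisfies $\lambda\ge\Lambda/4$. If $m\ge3$, it also satisfies $\lambda\ge\Lambda-2\kappa/\sqrt m$.*

### 5.2 Discussion: Complexity and Adaptivity

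**Donor sample complexity.** Identification needs only $A(q+1)+1$ donor sets, but estimation can require exponentially large ones. Take $A=\kappa=1$ and a small target error $\Delta$. Then order $\sigma^2k\varphi^{2q}/\Delta^2$ donors per set and order $\sigma^2k/\Delta^2$ covariates are necessary. Subject to (4.1), they are also sufficient.

**Adaptivity.** The lower bounds use nonrandom actions, while Theorem 1 allows arbitrary feedback after entry. Wherever the bounds match, adaptivity changes the minimax error by at most a constant factor.

**Switching.** The exponential factor comes from donors who change their action after entry. If every donor keeps its entry action, (4.2) holds with $q+1$ in place of $\Lambda^{q-1}$ (Appendix B.5).

## 6 Conclusion

In the synthetic blips model, the error due to noisy covariates need not compound over lags. The error due to finitely many donors must compound in the worst case. We have found the rate of this growth exactly in the three cases of Corollary 1, and bracketed it in the others. We leave open the exact base in those other cases, the necessity of (4.1), and sharp rates for the time-invariant submodel.

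# Appendix

## A Proof of Proposition 1

**Assumption 1.** AHSSY's Assumptions V.3, 6 and 10 give $\mu_j(\bar d)=b_j+\sum_t\gamma_{j,t}(d_t)$, with $\gamma_{j,t}(0)=0$. The quantities $b_j$, $\gamma_{j,t}(a)$ and $x_j$ are fixed linear functions of unit $j$'s latent vector. By their V.4 and V.7, the latent vectors in each donor set span those of all units, even after the target is deleted. Hence every $\Sigma_c$ has range $\mathcal X$, whose dimension is their $k$.

Their row-space condition V.9(ii), together with donor exogeneity and V.5, expresses $b_j$ and $b_j+\gamma_{j,t}(a)$ as linear functions of $x_j$ on $\mathcal I_{(t,a)}$. Both sides of these identities are linear in the latent vector, so the identities extend to all units. Absorbing $b_j$ into period $q$ gives our representation. Boundedness is their Assumption 8(ii).

**Assumption 2.** Their Supplemental Appendix D.4, item 0, assumes independence across units of the noise and action processes. It shows that the realized errors $\varepsilon_j$ are centered and sub-Gaussian under our conditioning. The conditions on the $E_j$ are in their Assumptions 6 and 8(i).

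**Assumption 3.** Their V.9(i) and boundedness give $c'p\le\operatorname{tr}\Sigma_c\le p$ for a constant $c'>0$. They also bound the ratio of any two nonzero eigenvalues of $\Sigma_c$ by $\kappa^2$. These eigenvalues therefore lie in $[c'p/(\kappa^2k),\,\kappa^2p/k]$. Take $B=\kappa^2/c'$, and let $\Sigma$ be $p/k$ times the projection onto $\mathcal X$. ∎

## B Proof of Theorem 1

Constants $C$ depend only on $B$, and $C_0$ is taken sufficiently large. We use three standard facts.

**(F1) Matrix Chernoff bound** (Tropp, 2012). Let $0\preceq M_i\preceq bI_k$ be independent, with $\sum_i\mathbb EM_i\succeq sI$. Then $\sum_iM_i\succeq(s/2)I$ with probability at least $1-ke^{-s/(8b)}$.

**(F2) Net bound.** Let $\Xi$ have $k_2$ columns and independent $s$-sub-Gaussian rows. Let $V$ be fixed, with $k_1$ columns. With probability at least $1-e^{-u}$,
$$\|V^\top\Xi\|\le Cs\|V\|\sqrt{k_1+k_2+u}.$$
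Indeed, $y^\top V^\top\Xi z$ is $s\|V\|$-sub-Gaussian for unit vectors $y,z$, and one takes a union bound over $1/4$-nets. The choice $V=I$ bounds $\|\Xi\|$.

**(F3) Martingale bound.** Let $\Delta_i$ be adapted and conditionally $s_i$-sub-Gaussian, with $s_i$ predictable. For fixed $s,u>0$,
$$\mathbb P\Big(\big|\textstyle\sum_i\Delta_i\big|>s\sqrt{2u},\ \sum_is_i^2\le s^2\Big)\le2e^{-u}.$$
This follows from Markov's inequality for the exponential supermartingale.

Put $\nu=\sigma\sqrt{k/p}$ and $\epsilon=\sqrt{(k+L)/\alpha}$. Condition (4.1) gives
$$\nu^2L+\epsilon^2\le\frac{3}{C_0(q+1)}. \tag{B.1}$$

### B.1 The Proxies

Use the coordinates of Section 3, and let $G_c=n_c^{-1}\sum_{j\in\mathcal I_c}v_jv_j^\top$. Since $\Sigma_c=RG_cR^\top$, the eigenvalues of $G_c$ lie in $[B^{-2},B^2]$. Its condition number is at most $\kappa^2$.

Let $\rho_i^\top$ be the rows of $R$. Boundedness gives $\|Rv_j\|^2\le p$, $\rho_i^\top G_c\rho_i\le1$ and $\theta(\bar d)^\top G_c\theta(\bar d)\le1$. Hence
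$$\|v_j\|^2\le Bk,\qquad\|\rho_i\|\le B,\qquad\|\theta(\bar d)\|\le B\quad\text{for all }j,i,\bar d. \tag{B.2}$$

Let $R_h$ contain the rows of $R$ in $K_h$. Let $n_0$ be the original size of $\mathcal I_{(q,0)}$. By (F1), (B.2) and (4.1), outside an event of probability $4ke^{-3L}$,
$$R_h^\top R_h\succeq\frac{p}{4Bk}I\quad(h=1,2),\qquad\sum_jv_jv_j^\top\succeq\frac{n_0}{4B^2}I.$$
The second inequality holds both for the sum over $J$ and for the sum over the remaining controls.

From now on, $G_{(q,0)}$ is the sum over the remaining controls, still divided by $n_{(q,0)}=n_0$. Its eigenvalues lie in $[1/(4B^2),B^2]$.

The pilot matrix for group $h$ is $H+\Xi$, where $H$ has the same range as $R_h$. The $k$th singular value of $H$ satisfies $s_k(H)\ge\sqrt{pn_0/(16B^3k)}$. By (F2), outside an event of probability $e^{-3L}$, both groups satisfy
$$\|\Xi\|\le C\sigma\sqrt{p+n_0+L}\le s_k(H)/4.$$
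By Weyl's inequality,
$$\|(I-\widehat U_h\widehat U_h^\top)H\|\le s_{k+1}(H+\Xi)+\|\Xi\|\le2\|\Xi\|.$$
Every unit vector in the range of $R_h$ is therefore within $1/2$ of the range of $\widehat U_h$. So $Q_h=\widehat U_h^\top R_h$ is invertible, with $\|Q_h^{-1}\|\le4\sqrt{Bk/p}$.

Condition on coins and pilot covariates with these properties. This does not change the joint law of the remaining data. Replace $Z_j$ by $Q_1^{-1}Z_j$ and $W_j$ by $Q_2^{-1}W_j$, which leaves $\hat\mu_n$ unchanged. Then
$$Z_j=v_j+\zeta_j,\qquad W_j=v_j+\eta_j .$$
All the $\zeta_j$ and $\eta_j$ are independent and $C\nu$-sub-Gaussian. They are jointly independent of the donors' actions and outcome errors.

### B.2 A Good Event

Let $V_c,Z_c,W_c$ have rows $v_j^\top,Z_j^\top,W_j^\top$ for $j\in\mathcal I_c$. Let $r_c$ have entries $r_j=\eta_j^\top\theta(\bar D_j)$. By (F2), the following six bounds hold for a given $c$, except with probability $6e^{-3L}$:
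$$
\begin{gathered}
\|Z_c-V_c\|,\ \|W_c-V_c\|\le C\nu\sqrt{n_c},\\
\|V_c^\top(Z_c-V_c)\|,\ \|V_c^\top(W_c-V_c)\|,\ \|Z_c^\top(W_c-V_c)\|,\ \|Z_c^\top r_c\|\le C\nu\epsilon n_c.
\end{gathered} \tag{B.3}
$$
For the last two, condition first on $Z_c$ and the actions. Also, $\|W_n\|\le C\sqrt k$ except with probability $e^{-3L}$.

Let $\mathcal G$ be the event that all these bounds hold. Including B.1, the total failure probability is at most
$$(4k+2+6|\mathcal C|)e^{-3L}\le\delta/4.$$

Put $M_c=W_c^\top Z_c/n_c$. On $\mathcal G$, the matrices $Z_c^\top Z_c/n_c$ and $W_c^\top W_c/n_c$ are within $C(\nu^2+\epsilon^2)$ of $G_c$. Moreover, $M_c$ is invertible and
$$\|M_c-G_c\|+\|M_c^{-1}-G_c^{-1}\|\le C\nu\epsilon. \tag{B.4}$$
It follows that
$$
\frac{\|W_c\|^2\,\|Z_cM_c^{-1}\|^2}{n_c^2}\le\|G_c\|\,\|G_c^{-1}\|\,\{1+C(\nu^2+\epsilon^2)\}.
$$
By (B.1), every $c$ with entry before $q$ satisfies
$$
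\|W_c\|\,\|Z_cM_c^{-1}\|/n_c\le\hat\kappa:=\min\{\kappa,B^2\}\Big(1+\frac1{q+1}\Big). \tag{B.5}
$$
Put $\hat\Lambda=\Lambda(\hat\kappa)$. Then $\hat\Lambda\le\Lambda(1+1/(q+1))$, so $\hat\Lambda^{q-1}\le e\Lambda^{q-1}$.

### B.3 Forward Weights

In increasing order of $t$, define for $c=(t,a)\in\mathcal C$
$$
w_c=\mathbf 1\{d_t=a\}W_n-\sum_{\substack{j\text{ entering before }t\\ D_{j,t}=a}}\omega_jW_j,\qquad
\omega_c=(\omega_j)_{j\in\mathcal I_c}=\frac{Z_cM_c^{-1}w_c}{n_c}. \tag{B.6}
$$
Set $\omega_c=0$ if $M_c$ is singular. The vector $w_c$ depends only on $W_n$ and on donors who enter strictly before $t$.

On $\mathcal G$ we have $W_c^\top\omega_c=w_c$. For $(t,a)\in\mathcal C$, a donor with $D_{j,t}=a$ either enters before $t$ or belongs to $\mathcal I_{(t,a)}$. Therefore
$$\sum_{j:D_{j,t}=a}\omega_jW_j=\mathbf 1\{d_t=a\}W_n .$$
Hence $\sum_j\omega_jW_j^\top\vartheta(\bar D_j)=W_n^\top\vartheta(\bar d)$, both for $\vartheta=\theta$ and for $\vartheta=\hat\theta$.

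Step 3 makes the fitted residuals in $\mathcal I_c$ orthogonal to the columns of $Z_c$, and thus to $\omega_c$. Taking $\vartheta=\hat\theta$ gives $\hat\mu_n(\bar d)=\sum_j\omega_jY_j$. Taking $\vartheta=\theta$ then gives
$$
\hat\mu_n(\bar d)-\mu_n(\bar d)=\eta_n^\top\theta(\bar d)+\sum_c\omega_c^\top\varepsilon_c-\sum_c\omega_c^\top r_c, \tag{B.7}
$$
where $\varepsilon_c=(\varepsilon_j)_{j\in\mathcal I_c}$.

### B.4 Growth of the Weights

**Lemma 1.** *On $\mathcal G$, whatever the donors' actions,*
$$\Big(\sum_c\|w_c\|^2\Big)^{1/2}\le C\Lambda^{q-1}\|W_n\|,\qquad\sum_c\|w_c\|\le C\sqrt m\,\Lambda^{q-1}\|W_n\|.$$

The binary case uses a potential function. Let $\tau=2\varphi-3=\varphi^{-3}$. For a scalar $S\ge0$ and a vector $z$, define
$$\Phi(S,z)=\max\Big\{S+\tau\|z\|,\ \tfrac45(S+\|z\|)\Big\}.$$

**Lemma 2.** *In any dimension, if $\|z\|\le S$ and $\|y\|\le S$, then*
$$\Phi\Big(S+\tfrac12\|z+y\|,\ \tfrac12(z-y)\Big)\le\varphi\,\Phi(S,z).$$

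*Proof.* The left side is convex in $y$, and both sides are homogeneous. We may therefore assume $\|y\|=S=1$. Put
$$s=\|z\|,\quad a=\tfrac12\|z+y\|,\quad b=\tfrac12\|z-y\|,\quad a_0=\tfrac12(1+s),\quad b_0=\tfrac12(1-s).$$
Then $a\le a_0$, $b\ge b_0$, and $a^2+b^2=a_0^2+b_0^2=(1+s^2)/2$. We must bound both $\frac45(1+a+b)$ and $1+a+\tau b$.

Since $a+b\le\sqrt{1+s^2}\le1+(\sqrt2-1)s$,
$$\tfrac45(1+a+b)\le1.6+0.34s\le\varphi(1+\tau s).$$

If $s\ge1/\varphi$, the Cauchy–Schwarz inequality gives
$$1+a+\tau b\le1+\sqrt{1+\tau^2}<2.03<\tfrac45\varphi^2\le\varphi\cdot\tfrac45(1+s).$$

If $s\le1/\varphi$, then $b_0/a_0\ge(\varphi-1)/(\varphi+1)=\tau$. Thus
$$\tau(b-b_0)=\tau(a_0-a)\frac{a_0+a}{b+b_0}\le a_0-a.$$
It follows that $1+a+\tau b\le1+a_0+\tau b_0=\varphi(1+\tau s)$. ∎

*Proof of Lemma 1.* The weights are linear in $W_n$, so take $\|W_n\|=1$. Let $S_t$ be the sum of $\|w_c\|$ over donor sets entering before $t$. In particular, $S_0=0$.

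Fix such a set $c$. Let $\Pi_a$ be the coordinate projection onto its members with $D_{j,t}=a$. The set contributes $-W_c^\top\Pi_a\omega_c$ to $w_{(t,a)}$. By (B.5), $\|W_c\|\|\omega_c\|\le\hat\kappa\|w_c\|$. The $\Pi_a$ have orthogonal ranges, so
$$\Big(\sum_a\|W_c^\top\Pi_a\omega_c\|^2\Big)^{1/2}\le\hat\kappa\|w_c\|. \tag{B.8}$$
For a sum over any $A'$ actions,
$$\sum_a\|\Pi_aW_c\|^2\le\min\{A'\|W_c\|^2,\ \|W_c\|_F^2\}\le\min\{A',k\}\|W_c\|^2.$$
By Cauchy–Schwarz,
$$
\sum_a\|W_c^\top\Pi_a\omega_c\|\le\sum_a\|\Pi_aW_c\|\,\|\Pi_a\omega_c\|\le\hat\kappa\sqrt{\min\{A',k\}}\,\|w_c\|. \tag{B.9}
$$

*Case $A\ge2$.* Summing (B.9) over $c$ gives $S_{t+1}\le(1+\hat\kappa\sqrt m)S_t+1=\hat\Lambda S_t+1$ for $t<q$.

*Case $A=1$.* Let $z_t=\sum_{\ell<t}w_{(\ell,1)}$, so that $\|z_t\|\le S_t$. Write $\Pi_1=\frac12I+\frac12(2\Pi_1-I)$, and note that $\|2\Pi_1-I\|=1$. For $t<q$, equation (B.6) becomes
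$$w_{(t,1)}=-\tfrac12(z_t+y_t)\quad\text{for some }y_t\text{ with }\|y_t\|\le\hat\kappa S_t+2 .$$
Hence $S_{t+1}=S_t+\frac12\|z_t+y_t\|$ and $z_{t+1}=\frac12(z_t-y_t)$.

The left side in Lemma 2 is $1$-Lipschitz in $y$. Projecting $y_t$ onto the ball of radius $S_t$ therefore gives
$$\Phi(S_{t+1},z_{t+1})\le\varphi\,\Phi(S_t,z_t)+(\hat\kappa-1)S_t+2\le\hat\Lambda\,\Phi(S_t,z_t)+2.$$

*Both cases.* Since $S_t\le\Phi(S_t,z_t)$ and $\hat\Lambda\ge\varphi$, we obtain
$$S_t\le2\sum_{i<t}\hat\Lambda^i\le6\hat\Lambda^{t-1}\qquad(1\le t\le q).$$
By (B.8), and by (B.9) with the $A+1$ actions of period $q$,
$$\Big(\sum_c\|w_c\|^2\Big)^{1/2}\le\sum_{t=0}^q(1+\hat\kappa S_t),\qquad\sum_c\|w_c\|\le S_q+1+\hat\kappa\sqrt{m+1}\,S_q .$$
Both claims follow, because $\hat\kappa\le2B^2$ and $\hat\Lambda^{q-1}\le e\Lambda^{q-1}$. ∎

### B.5 Completing the Proof

Let $u=\log(8/\delta)$ and $\tilde\omega_c=Z_cG_c^{-1}w_c/n_c$. On $\mathcal G$, both $\|\omega_c\|$ and $\|\tilde\omega_c\|$ are at most $C\|w_c\|/\sqrt\alpha$. Lemma 1 gives
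$$\sum_c\big(\|\omega_c\|^2+\|\tilde\omega_c\|^2\big)\le C\Lambda^{2q-2}k/\alpha. \tag{B.10}$$
We split (B.7) into four terms. On $\mathcal G$, each of the first three bounds fails with probability at most $\delta/4$.

*Term 1.* By (B.2), $|\eta_n^\top\theta(\bar d)|\le C\nu\sqrt u$.

*Term 2.* Condition on all covariates. Reveal the pairs $(\varepsilon_j,\bar D_j)$ one donor set at a time, in order of entry. The vector $\omega_c$ is predictable, because it does not use the actions of its own donors. By (F3) and (B.10),
$$\Big|\sum_c\omega_c^\top\varepsilon_c\Big|\le C\sigma\Lambda^{q-1}\sqrt{ku/\alpha}.$$

*Term 3.* Condition instead on the donors' actions, all the $Z_j$, and $W_n$. Reveal the $\eta_j$ one donor set at a time, in the same order. Now $\tilde\omega_c$ is predictable, and the entries of $r_c$ are independent and $C\nu$-sub-Gaussian. By (F3), (B.10) and $\nu\le\sigma$,
$$\Big|\sum_c\tilde\omega_c^\top r_c\Big|\le C\sigma\Lambda^{q-1}\sqrt{ku/\alpha}.$$

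*Term 4.* On $\mathcal G$, (B.3), (B.4) and Lemma 1 give
$$
\Big|\sum_c(\omega_c-\tilde\omega_c)^\top r_c\Big|\le C\nu^2\epsilon^2\sum_c\|w_c\|
\le C\sigma\Lambda^{q-1}\sqrt{\frac k\alpha}\cdot\frac{\sigma\sqrt m\,(k^2+kL)}{p\sqrt\alpha}.
$$
By (4.1), we have $\sigma\sqrt m\,k^2\le p\sqrt\alpha$, $\sigma\sqrt m\le\sqrt\alpha$ and $kL\le p$. So the last fraction is at most $2$.

Adding the four terms proves (4.2). ∎

**Donors who keep their entry action.** In this case (B.6) gives $w_{(q,0)}=\mathbf 1\{d_q=0\}W_n$. For $a\ne0$, with $d_{-1}=0$, it gives
$$w_{(t,a)}=\big(\mathbf 1\{d_t=a\}-\mathbf 1\{d_{t-1}=a\}\big)W_n.$$
Lemma 1 then holds with $q+1$ in place of $\Lambda^{q-1}$, and the rest of the proof is unchanged.

## C Proofs of the Lower Bounds

We use nonrandom actions and independent $N(0,\sigma^2)$ noise. Outcomes before the terminal period are pure noise, and the target stays in control.

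Suppose two models have target values $\pm\Delta$ and Kullback–Leibler divergence at most $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Any estimator then errs by at least $\Delta$ with probability at least $1/4$ in one of them. Hence $\mathfrak R\ge\Delta$.

### C.1 A General Construction

Let $F\in\{\pm1\}^{K\times k}$ satisfy $F^\top F=KI$, with $k\le K<2k$. For example, take $k$ columns of a Sylvester–Hadamard matrix. For every vector $b$,
$$\|b\|\le\|Fb\|_\infty\le\|b\|_1.$$

A *design* gives each donor set $k$ types. Type $i$ has a vector $b_i\in\mathbb R^k$ and an action path compatible with that donor set. We require
$$\kappa^{-2}I\preceq\sum_ib_ib_i^\top\preceq I,\qquad\sum_i\|Fb_i\|_\infty^2\le10k. \tag{C.1}$$
Unless stated otherwise, $b_i=e_i$ and the donors return to control after entry.

**Lemma 3.** *Fix a design, a number $g>0$, and coefficients $\theta^\circ_{t,a}$ with $\theta^\circ_{t,0}=0$ for all $t$. Suppose that:*

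1. *every type entering before $q$, with vector $b$ and path $\bar d'$, satisfies $b^\top\theta^\circ(\bar d')=0$;*
2. *$\sum_a\|\theta^\circ_{q,a}\|^2\le1$;*
3. *$|u^\top\theta^\circ(\bar d)|=g$ for some schedule $\bar d$ and some $u$ with $\|Fu\|_\infty\le1$;*
4. *$\|\theta^\circ(\bar d')\|\le3g$ for all schedules $\bar d'$.*

*Then $\mathfrak R\ge\min\{\frac12\sigma g\sqrt{k/\alpha},\ 1/(3\sqrt{20})\}$.*

*Proof.* In each donor set, choose integers
$$N_i\ge1+\alpha\|Fb_i\|_\infty^2/(20k)\quad\text{with}\quad\sum_iN_i=\alpha.$$
This is possible because the ceilings of the lower bounds sum to at most $2k+\alpha/2\le\alpha$. Give $N_i$ donors the factor $v_j=\sqrt{\alpha/N_i}\,b_i$ and the path of type $i$. Then
$$G_c=\sum_ib_ib_i^\top,\qquad\|v_j\|\le\|Fv_j\|_\infty\le\sqrt{20k}.$$
Give the target the factor $v_n=\sqrt k\,u$, which obeys the same norm bound.

Form $R$ by stacking $\lfloor p/K\rfloor$ copies of $F/\sqrt{20k}$ and padding with zero rows. Put $x_j=Rv_j$, so that $\|x_j\|_\infty\le1$. We have $R^\top R=sI$ for some $s\in[p/(40k),\,p/(20k)]$. Since $B\ge40\kappa^2$, Assumption 3 holds with $\Sigma=RR^\top$.

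Consider the two models $\theta=\pm h\theta^\circ$, where
$$h=\min\Big\{\frac{\sigma}{2\sqrt\alpha},\ \frac1{3g\sqrt{20k}}\Big\}.$$
By condition 4, all mean potential outcomes lie in $[-1,1]$. By condition 1, the models differ in observed means only for donors entering at $q$. By condition 2, their divergence is at most $2\alpha h^2/\sigma^2\le1/2$. The target values are $\pm hg\sqrt k$. ∎

### C.2 Proof of Theorem 2

It suffices to prove the two terms of the bound separately.

**The covariate term.** Use the default design, with $R$ and the donors' factors as in Lemma 3. Set $\theta_{q,a}=\mathbf 1_k/\sqrt{20k}$ for every $a$, including $a=0$. Set all earlier coefficients to zero. Each donor's factor is a multiple of a coordinate vector, so its mean outcome lies in $[-1,1]$.

Compare $v_n=\pm h\mathbf 1_k/\sqrt k$, where $h=\min\{1,\sigma\sqrt{k/p}\}$. Both choices satisfy the assumptions, and the target values are $\pm h/\sqrt{20}$. Only the target's data differ. The divergence is at most $h^2(p/k+1)/(10\sigma^2)\le1/5$. Thus $\mathfrak R\ge h/\sqrt{20}$.

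For the donor term, we apply Lemma 3 with $g\ge\lambda^{q-1}/2$. Unspecified coefficients are zero.

**Case (a).** Put $f_0=1$. The Fibonacci numbers then satisfy
$$f_s=f_{s-1}+f_{s-3}+f_{s-5}+\cdots\qquad(s\ge1), \tag{C.2}$$
where the sum runs over nonnegative indices. Let donors in $\mathcal I_{(t,1)}$ take action $1$ at $t$ and at $t+1,t+3,t+5,\dots$, and control otherwise. Set
$$\theta^\circ_{t,1}=(-1)^{q-t}f_{q-t}\,e_1.$$
Condition 1 is (C.2), and condition 2 is immediate. Take $u=e_1$ and $\bar d=(1,0,1,0,\dots)$. By (C.2), $g=f_{q+1}\ge\varphi^{q-1}$. The coefficients of one sign sum in absolute value to $f_{q+1}$, and those of the other sign to $f_q$. This gives condition 4.

**Cases (b)–(d).** Suppose we have $\beta>0$ and unit vectors $u_1,\dots,u_{A'}$, with $A'\le A$ and $u_1=e_1$. Suppose also that, for each $d\le A'$, there are type vectors satisfying (C.1), each of which obeys either
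$$b^\top u_d=0\qquad\text{or}\qquad b^\top u_a=-\beta\,b^\top u_d\ \text{ for some }a\le A'.$$
Use these types in $\mathcal I_{(t,d)}$. A type of the first kind returns to control after entry. A type of the second kind takes action $a$ in all later periods.

Let $h_q=1$ and $h_t=\beta\sum_{\ell>t}h_\ell$ for $t<q$, so that $\sum_th_t=(1+\beta)^q$. Set $\theta^\circ_{t,a}=h_tu_a/\sqrt{A'}$. For a type of the second kind,
$$b^\top\Big(h_tu_d+\sum_{\ell>t}h_\ell u_a\Big)=0.$$
So condition 1 holds. Conditions 2–4 hold with $u=u_1$, $\bar d=(1,\dots,1)$ and $g=(1+\beta)^q/\sqrt{A'}$.

It remains to construct the vectors. In each case below, $\lambda=1+\beta\ge\sqrt{A'}/2$, as required.

*(b)* Take $A'=2$, $u_2=-e_1$, $\beta=1$ and the default type vectors.

*(c)* In $\mathbb R^4$, take the standard basis. Form two more orthonormal bases by dividing the vectors $(1,\pm1,\pm1,\pm1)/2$ according to the parity of the number of minus signs. Inner products between different bases are $\pm1/2$. Tensor powers give three orthonormal bases of $\mathbb R^k$ with cross inner products $\pm1/\sqrt k$.

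Let the rows of $F$ be $\sqrt k$ times the third basis. Let the $u_a$ be the vectors of the first two bases and their negatives, so that $A'=4k$. If $u_d$ comes from one of these two bases, use the other as type vectors. Then $\|Fb\|_\infty=1$ for each type vector $b$. One of $u_a=\pm b$ gives the required relation, with $\beta=\sqrt k$.

*(d)* Take $A'=m$ and $u_a=e_a$. For a given $d$, let $\bar e$ be the average of the $e_a$ with $a\le m$ and $a\ne d$. Set
$$
b_a=\bar e-e_a+\frac{e_d}{\kappa\sqrt{m-1}}\quad(a\le m,\ a\ne d),\qquad b_d=\sqrt{m-1}\,\bar e,\qquad b_i=e_i\quad(i>m).
$$
Expanding gives $\sum_ib_ib_i^\top=I-(1-\kappa^{-2})e_de_d^\top$. Also,
$$\sum_i\|b_i\|_1^2\le9(m-1)+(m-1)+(k-m)\le10k,$$
so (C.1) holds. The vectors $b_d$ and $b_i$, $i>m$, are orthogonal to $u_d$. The others satisfy
$$b_a^\top u_a=-\frac{m-2}{m-1},\qquad b_a^\top u_d=\frac1{\kappa\sqrt{m-1}}.$$
Hence $\beta=\kappa(m-2)/\sqrt{m-1}$.

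**Case (e).** By (a), we may assume $\lambda\ge\varphi$. Let $u_t=e_1$ for even $t$ and $u_t=e_2$ for odd $t$. Set $\theta^\circ_{t,1}=\lambda^{q-t}u_t$.

In $\mathcal I_{(t,1)}$, for $t<q$, change the first two types. Take $b_1\propto u_t-\lambda u_{t+1}$, treated at $t$ and $t+1$ only. Take $b_2\propto u_{t+1}$, treated at $t$ only. Conditions 1 and 2 hold.

The absolute cosine between these two vectors is
$$\varrho=\frac{\lambda}{\sqrt{1+\lambda^2}}=\frac{\kappa^2-1}{\kappa^2+1}.$$
Give both vectors squared length $1/(1+\varrho)$. The nonzero eigenvalues of $b_1b_1^\top+b_2b_2^\top$ are then $1$ and $\kappa^{-2}$, so (C.1) holds. Take $u=e_1$, $\bar d=(1,0,\dots,0)$ and $g=\lambda^q$. Condition 4 holds because $\sum_{i\ge0}\varphi^{-i}<3$. ∎

**Remark 2.** These instances are time-varying factor models in AHSSY's sense, with $T=q+1$. Encode the actions by the first $A+1$ coordinate vectors of $\mathbb R^{A+1+k}$. Take unit $j$'s period-$t$ loading on the terminal outcome to be $\big((v_j^\top\theta_{t,a})_{a=0}^A,\ v_j\big)$. Every type has at least two members, so their leave-one-out span and spectral conditions also hold, with adjusted constants. The lower bounds thus apply under their hypotheses too.

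### C.3 Proof of Corollary 1

Theorem 1 and the zero estimator give the upper bound. Cases (a), (b) and (c) of Theorem 2 give the three matching lower bounds.

For $m\ge3$, use case (d) and the inequalities
$$\frac{m-2}{\sqrt{m-1}}\ge\frac{\sqrt m}{\sqrt6},\qquad\sqrt m-\frac{m-2}{\sqrt{m-1}}\le\frac{3}{2\sqrt{m-1}}\le\frac2{\sqrt m}.$$
For $m\le2$, we have $\Lambda\le1+\sqrt2\,\kappa$. This is at most $4\varphi$ when $\kappa\le3.8$, and at most $2(\kappa-\kappa^{-1})$ when $\kappa\ge3.8$. Cases (a) and (e) finish the proof. ∎

## D Proof of Proposition 2

Take $x_j=\mathbf 1_p$, $\mu_j(\bar d)=d_q$ and $\varepsilon_j=0$ for every unit. Use donor sets of size $\alpha$, with the action paths of case (a) above. Let $E_j\sim N(0,\sigma^2I)$ on $\mathcal I_{(q,1)}$, and let $E_j=0$ for every other unit. Blips of the control action are set to their known value, zero.

`SBE-PCR` estimates a blip in two stages. It first predicts each donor from the other donors in its set. It then predicts every other unit from these fitted values. Both stages use principal component regression weights computed from the covariates.

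All its baseline estimates are zero here. For a unit outside $\mathcal I_{(q,1)}$, its estimate of the terminal blip is
$$
\sum_j\frac{(\hat u^\top X_j)(\hat u^\top\mathbf 1_p)}{\sum_l(\hat u^\top X_l)^2}\cdot(\hat u_j^\top X_j)\,\frac{\sum_{l\ne j}\hat u_j^\top X_l}{\sum_{l\ne j}(\hat u_j^\top X_l)^2}.
$$
The sums run over $\mathcal I_{(q,1)}$. The vectors $\hat u$ and $\hat u_j$ are the leading left singular vectors of its covariate matrix, with and without donor $j$.

Almost surely, the sample mean converges to $\mathbf 1_p$ and the sample second moment to $\mathbf 1_p\mathbf 1_p^\top+\sigma^2I$. Since $\max_j\|X_j\|^2/\alpha\to0$, the leave-one-out versions converge uniformly in $j$. With suitable signs, $\hat u$ and all the $\hat u_j$ therefore converge uniformly to $\mathbf 1_p/\sqrt p$. The display converges to $p/(p+\sigma^2)$. So the error in the terminal blip satisfies
$$\Delta_q\to-\frac{\sigma^2}{p+\sigma^2}.$$

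For noiseless units, all other regression weights are uniform and sum to one. Their blip errors therefore obey
$$\Delta_t=-(\Delta_{t+1}+\Delta_{t+3}+\cdots)\qquad(t<q).$$
By (C.2), $\Delta_t=(-1)^{q-t}f_{q-t}\Delta_q$. At the schedule $(1,0,1,0,\dots)$, the absolute error is $f_{q+1}|\Delta_q|$. ∎
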